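# A Constant Number of Unit-Speed Machines Matches the Optimum of Dual Constrained Single Machine Sequencing

Claude

*Autonomous unpublished manuscript*

***Abstract*—With both release dates and deadlines, even finding a feasible single-machine schedule is NP-hard. We show that a constant number of additional machines of the same speed removes the difficulty of both feasibility and optimality. The result holds for integer processing and start times whenever the cost of each job is a unimodal function of its start time. This covers weighted completion time with weights of either sign, weighted flow time, and weighted earliness–tardiness, each with hard time windows. A deterministic algorithm either proves the single-machine instance infeasible or returns a nonpreemptive schedule that respects every window and costs no more than the single-machine optimum. It uses 93 machines in time polynomial in the number of jobs and the horizon, or 757 machines in time polynomial in the binary input length. Unimodality is essential: with two windows per job, no constant number of machines of any constant speed suffices in polynomial time unless P = NP.**

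***Note to Practitioners*—This paper bounds the spare capacity that makes just-in-time sequencing computationally easy. The bound does not grow with the number of jobs or the spread of the data. It comes from a linear programming lower bound that can also be used in branch-and-bound. The constants are too large for direct use, and no computational experiments are reported.**

***Index Terms*—Earliness–tardiness, lower bound, resource augmentation, scheduling, time windows, weighted completion time (WCT).**

## I. Introduction

Pan and Shi [11] arrived at the problem $1|r_j,\bar d_j|\sum w_jC_j$, which they call WCT, from a job shop where inventory had to be low and deliveries punctual. They would have preferred an earliness–tardiness objective, and they name negative weights as a next step. They also observe that little is understood about lower bounds when feasibility is itself hard. We treat all these objectives together and ask how much extra capacity an efficient algorithm needs in order to do as well as the optimum.

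An instance has jobs $j=1,\ldots,n$ with integer processing times $p_j\ge1$, and a set $H=\{0,\ldots,T\}$ of start times. Starting job $j$ at time $S$ costs $f_j(S)\in\mathbb Q\cup\{+\infty\}$, with $f_j=+\infty$ outside $H$. Costs can be evaluated in polynomial time. Each $f_j$ is *unimodal*: it is nonincreasing up to a given *target* $a_j\in H$ and nondecreasing afterward. Hence every nonempty *level set* $\{S:f_j(S)\le z\}$ is an interval of integers containing $a_j$. The problem is

$$\min\ \sum_{j=1}^n f_j(S_j)\qquad\text{s.t. } S_i+p_i\le S_j\ \text{ or }\ S_j+p_j\le S_i\quad\forall i\ne j .$$

For WCT, take $f_j(S)=w_j(S+p_j)$ on $[r_j,\bar d_j-p_j]$ and $+\infty$ elsewhere. The sign of $w_j$ is immaterial. We write $\mathrm{OPT}_M$ for the least cost of a nonpreemptive schedule on $M$ identical unit-speed machines.

Deciding whether $\mathrm{OPT}_1$ is finite is strongly NP-complete [6]. Exact methods for WCT use dynamic programming [7] or branch-and-bound [11]. Even without deadlines, total flow time is NP-hard to approximate within $n^{1/2-\epsilon}$ [9].

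Earlier work has therefore granted the algorithm additional resources. Phillips *et al.* [12] match the optimal flow time with a number of machines logarithmic in the ratio of the processing times. Chuzhoy *et al.* [4] schedule any instance that is feasible on one machine on a constant number of machines, but do not consider costs. Bansal *et al.* [2] give constant-factor approximations for weighted flow time and total tardiness on a machine that is faster by a constant factor. For weighted tardiness they use both more machines and more speed. Im *et al.* [8] obtain ratios $1$ or $1+\epsilon$ with much smaller speedups, in quasi-polynomial time. To our knowledge, no polynomial-time algorithm was known to match the optimum with a constant number of unit-speed machines, even for total flow time.

We give such an algorithm for all unimodal costs. Section II derives a lower bound LB. Sections III and IV round it and prove

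$$\mathrm{OPT}_{93}\le \mathrm{LB}\le \mathrm{OPT}_1$$

by an algorithm polynomial in $n$ and $T$. Section V makes the running time polynomial in the binary input length, using 757 machines. Section VI shows that no constant suffices with two windows per job, unless P = NP. Section VII lists open questions.

## II. Lower Bound

### A. Derivation

A *placement* $(j,S)$ occupies the time interval $[S,S+p_j)$. The *depth* of a set of placements is the largest number of them that occupy a common time. A set of depth $M$ is assigned to $M$ machines by scanning it in order of start times. We say that $(j,S)$ *covers* an interval $W=[u,v]$ of start times if $S<u$ and $v<S+p_j$.

Introduce a variable $x_{jS}\ge0$ for each placement of finite cost, and let $x_j(W)=\sum_{S\in W}x_{jS}$. Define

$$\mathrm{LB}=\min\sum_{j,S}f_j(S)\,x_{jS}$$

subject to

$$x_j(H)=1\qquad\forall j\tag{1}$$

$$\sum_{(j,S)\text{ occupies }t}x_{jS}\le1\qquad\forall t\tag{2}$$

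$$x_i(W)+\sum_{(j,S)\text{ covers }W}x_{jS}\le1\qquad\forall i,\ \forall\text{ intervals }W\subseteq H.\tag{3}$$

It suffices to impose (2) at integer times. We set $\mathrm{LB}=+\infty$ if the program is infeasible. Inequalities of type (3) go back to Sousa and Wolsey [16], and related ones underlie the results of [2].

*Proposition 1:* $\mathrm{LB}\le\mathrm{OPT}_1$.

*Proof:* The incidence vector of a single-machine schedule satisfies (1) and (2). All placements covering $W=[u,v]$ occupy $u$, so the schedule uses at most one of them. If it uses one, no job starts in $W$. This gives (3). ■

### B. Need for the Cover Constraints

Without (3), no constant number of machines can attain the bound. The following example is of the kind used in [4].

Fix $h$, and let $I_0$ be an empty time interval of length one. Form $I_k$ from $2h$ consecutive copies of $I_{k-1}$ and one new job. This job is as long as two copies and may run anywhere in $I_k$. Spreading every job evenly over $h$ disjoint positions satisfies (1) and (2) for $I_h$. However, each position of the new job of $I_k$ contains a whole copy of $I_{k-1}$. By induction, $I_h$ needs $h$ machines.

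## III. Constructing a Base Schedule

We first construct a random schedule of constant depth in which a job rarely misses a level set carrying almost all of its fractional weight. For reuse in Section V, Lemmas 2–5 assume only that $x$ satisfies (1), and satisfies (2) with a positive integer $\Lambda$ on the right-hand side. At present $\Lambda=1$.

### A. Tight Jobs

For $0<\alpha<1$, let $q_j(\alpha)$ be the least $S$ with $x_j([0,S])\ge\alpha$. Then

$$x_j\big([q_j(\alpha),q_j(\beta)]\big)\ge\beta-\alpha\qquad(\alpha<\beta).\tag{4}$$

The *core* of job $j$ is $K_j=[q_j(0.05),q_j(0.95)]$. An interval that misses $q_j(\alpha)$ has weight at most $\max\{\alpha,1-\alpha\}$. Hence every interval $W$ with $x_j(W)>0.95$ contains $K_j$.

Call job $j$ *tight* if $q_j(\alpha+0.2)-q_j(\alpha)<p_j$ for some $\alpha\in\{0.05,0.75\}$, and *loose* otherwise. For a tight job, fix such an $\alpha$ and start the job at $q_j(\alpha+0.1)$, which lies in $K_j$.

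*Lemma 2:* The tight jobs have depth at most $10\Lambda$.

*Proof:* Write $u,s,v$ for $q_j(\alpha),q_j(\alpha+0.1),q_j(\alpha+0.2)$, and let $t\in[s,s+p_j)$. If $t<u+p_j$, every placement of $j$ starting in $[u,s]$ occupies $t$. Otherwise $t>v$, and every placement starting in $[s,v]$ occupies $t$. By (4), job $j$ contributes at least $0.1$ to the left side of (2) at $t$. ■

### B. Selecting Placements for the Loose Jobs

Job $j$ has *class* $k\ge0$ if $2^{k-1}<p_j\le2^k$. A *selection* chooses one placement $(j,S_j)$ for each loose job. We obtain one by a matching-type rounding in the spirit of [15].

*Lemma 3:* In polynomial time one can list a probability distribution on selections with the following properties.

(a) Always, $[S_j-p_j,S_j+p_j]\subseteq K_j$.

(b) Placement $(j,S)$ is selected with probability at most $2x_{jS}$.

(c) For every class and every real interval $J$, at most $2X+2$ selected placements of the class have their midpoints in $J$. Here $X$ is the $x$-weight of all placements of the class with midpoints in $J$.

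*Proof:* For each loose job, restrict $x_j$ to $[q_j(0.25),q_j(0.75)]$ and normalize it to total weight one. Call the result $y$. By (4), $y\le2x$. By looseness, every placement in the support of $y$ satisfies (a).

List the support in each class in order of midpoints. Consider the vectors $\xi\ge0$ on this support that give each loose job total weight one and satisfy

$$\lfloor y(P)\rfloor\le \xi(P)\le\lceil y(P)\rceil$$

for every prefix $P$ of every list. The constraint sets form two laminar families, so the matrix is totally unimodular and the polytope is integral [14]. The polytope contains $y$. By the algorithmic form of Carathéodory's theorem, we can write $y$ in polynomial time as a convex combination of its vertices. This is the required distribution, and (b) follows.

The placements in (c) form a difference of two prefixes. On each prefix, a vertex differs from $y$ by less than one. ■

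The depth of a selection can be large, because many classes may overlap at one time. Its volume is nevertheless bounded at every scale. Put $\mu=5\Lambda+8$.

*Lemma 4:* For every $c$ and every $D>0$, the selected placements with midpoint at least $c$ and end at most $c+D$ satisfy

$$\sum\min\{p_j,D\}\le\mu D.\tag{5}$$

The same holds for those with midpoint at most $c$ and start at least $c-D$.

*Proof:* The two statements are symmetric, so consider the first. Such a placement has $p_j\le2D$. If its class is $k$, then $2^k<4D$ and its midpoint lies in $J_k=[c,c+D-2^{k-2}]$.

For these classes, let $m_k=\min\{2^k,D\}$, and let $X_k$ be the $x$-weight of the class-$k$ placements with midpoints in $J_k$. Each placement counted in $X_k$ occupies an interval of length $m_k/2$ centered at its midpoint. That interval lies in $[c-D/4,c+D]$. Integrating (2) over this range gives

$$\sum_k m_kX_k\le\tfrac52\Lambda D.$$

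The classes with $2^k\le D$ contribute at most $2D$ to $\sum_km_k$, and at most two classes have $D<2^k<4D$. Thus $\sum_km_k\le4D$. By Lemma 3(c), the left side of (5) is at most $\sum_km_k(2X_k+2)\le(5\Lambda+8)D$. ■

### C. Packing Around a Station

A *station* is an integer time $c$ together with a closed interval $Q$ containing $c$, called its *room*. The next lemma turns bounded volume into bounded depth for jobs that may move toward a common station.

*Lemma 5:* Take any set of selected placements contained in $Q$. In polynomial time they can be moved within $Q$ so that their depth is at most $3\mu$. The new start of job $j$ is an integer in the smallest interval containing $c$ and $[S_j-p_j,S_j+p_j]$.

*Proof:* First take the jobs with midpoint at least $c$, and put $D_j=S_j+p_j-c$. Process them in nondecreasing order of $D_j$ on $\mu$ machines that become available at time $c$. Each job starts on the machine that becomes free first.

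Job $j$ starts no later than $c+D_j$. Otherwise, earlier jobs would keep all $\mu$ machines busy throughout $[c,c+D_j]$, and these jobs together with $j$ would violate (5) for $D=D_j$. So the new start of $j$ lies in $[c,S_j+p_j]$.

In particular, every job starts within $Q$. Hence each machine has at most one job that ends after the right end of $Q$. Return these jobs, at most $\mu$ in all, to their selected positions.

Treat the jobs with midpoint less than $c$ in the same way with time reversed. At most $\mu$ of them are returned. Each of the others ends in $[S_j,c]$, and so starts in $[S_j-p_j,c]$.

The jobs that are not returned have depth at most $\mu$, because the two groups lie on opposite sides of $c$. The returned jobs add at most $2\mu$. ■

### D. Choice of Stations

We need rooms that overlap little, and stations that the jobs can reach cheaply. Given a nonempty selection, define *cuts* $t_0<t_1<\cdots<t_L$ as follows.

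Let $t_0$ be the earliest selected start. Given $t_k$, let $e$ be the latest end of a selected placement that starts no later than $t_k$. If $e>t_k$, set $t_{k+1}=e$. Otherwise let $t_{k+1}$ be the first selected start after $t_k$, and stop if there is none.

Call $[t_k,t_{k+1}]$ a *cell*. A cell with a selected start in its interior arose from the first alternative, so it lies within the closed interval of one selected placement.

Make each cut $t_k$ a station with room $Q_k=[t_{k-1},t_{k+1}]$, where $t_{-1}=t_0$ and $t_{L+1}=t_L$. Assign each loose job $j$ by two rules.

1. If $[S_j,S_j+p_j]$ contains a cut, assign $j$ to the first such cut $t_k$. The placement lies in $Q_k$, since it starts no later than $t_k$ and therefore ends no later than $t_{k+1}$.
2. Otherwise the placement lies in the interior of a cell, and hence in the rooms of both ends of that cell. Assign $j$ to an end at which $f_j$ is smallest.

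Apply Lemma 5 at every station and add the tight jobs. The result is the *base schedule*. The next proof pays for moving a covered job by means of (3), an idea taken from [2].

*Lemma 6:* Let $x$ satisfy (1)–(3). The base schedule has depth at most 88. If $W$ is a level set of $f_j$ and $g=1-x_j(W)<0.05$, then job $j$ starts outside $W$ with probability at most $2g$.

*Proof:* Here $\mu=13$. Rooms whose indices have the same parity have disjoint interiors. So the depth is at most $10+2\cdot39=88$.

Since $g<0.05$, we have $K_j\subseteq W$, which settles the case of a tight job. By Lemmas 3(a) and 5, a loose job starts in $W$ whenever its station lies in $W$. Under rule 1 this always holds.

Under rule 2 it fails only if neither end of the cell lies in $W$. The interval $W$ contains $S_j$, so it then lies in the interior of the cell. Consequently some selected placement covers $W$. By Lemma 3(b) and (3), this event has probability at most

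$$2\sum_{(i,S)\text{ covers }W}x_{iS}\le2g.\qquad■$$

## IV. Matching the Lower Bound

The base schedule loses a factor of two on the large level sets and gives no control over the others. Five more machines repair both defects. We use the decomposition of Bar-Noy *et al.* [3], whose short proof is included. A *partial schedule* is a set of placements of depth at most one that contains each job at most once.

*Lemma 7:* Let $x$ satisfy (1), and (2) with right side $\Lambda$. In polynomial time one can list a distribution on partial schedules in which each placement $(j,S)$ appears with probability $x_{jS}/(\Lambda+1)$.

*Proof:* Begin with the empty schedule, with probability one, and process the placements in order of start time. An earlier placement conflicts with $(j,S)$ only if it belongs to job $j$ or occupies time $S$. The schedules containing a conflict therefore have total probability at most

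$$\frac{(1-x_{jS})+(\Lambda-x_{jS})}{\Lambda+1}.$$

So $(j,S)$ can be added to conflict-free schedules of total probability exactly $x_{jS}/(\Lambda+1)$. At most one entry of the list has to be split in two. ■

**Algorithm. Round and Improve**

Step 0) Compute an optimal solution $x$ of (1)–(3). If there is none, report that the single-machine instance is infeasible and **STOP**.

Step 1) Draw a selection from Lemma 3 and construct the base schedule.

Step 2) Independently draw five partial schedules from Lemma 7.

Step 3) Give each job the cheapest of its placements in these six schedules. **STOP**.

*Theorem 8:* For unimodal costs, $\mathrm{OPT}_{93}\le\mathrm{LB}\le\mathrm{OPT}_1$. If LB is finite, a schedule on 93 machines of cost at most LB can be found deterministically in time polynomial in $T$ and the input length.

*Proof:* The output has depth at most $88+5=93$. Let $\hat S_j$ be the final start of job $j$. Fix a real $z$, and put $W=\{S:f_j(S)\le z\}$ and $g=1-x_j(W)$. We claim that

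$$\Pr\big[f_j(\hat S_j)>z\big]\le g.\tag{6}$$

One partial schedule starts $j$ in $W$ with probability $(1-g)/2$. All five fail to do so with probability

$$\phi(g)=\Big(\frac{1+g}{2}\Big)^5 .$$

The function $\phi$ is increasing and convex, with $\phi(0.05)<0.05$ and $\phi(1)=1$. Hence $\phi(g)\le g$ on $[0.05,1]$, which proves (6) in that range. For $g<0.05$, Lemma 6 and independence bound the probability by $2g\,\phi(g)\le g$.

The right side of (6) is the probability that $f_j(S)>z$ when $S$ is drawn from $x_j$. Since (6) holds for all $z$, the expected cost of job $j$ is at most $\sum_Sf_j(S)x_{jS}$. The expected total cost is thus at most LB.

Each of the six random choices comes from a list of polynomial length. Trying all combinations yields a schedule of cost at most LB. Proposition 1 gives the remaining inequality. ■

## V. Binary-Encoded Data

To remove the dependence on $T$, we restrict the start times to a small set. Since the optimum must be matched exactly, a job may be rounded only toward its target. This can push it slightly into another job, so both (2) and (3) have to be relaxed.

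### A. A Compact Lower Bound

Assume $T\ge2$, and let $A=\{a_1,\ldots,a_n\}$. For each power of two $h$ with $1\le h\le T$, take the multiples of $h$ in $H$ that lie within distance $21nh$ of $A\cup(A-p_j)$. Their union $H_j$ is the *candidate set* of job $j$. It has $O(n^2\log T)$ elements.

Suppose that an interval with ends $s<e$ has targets in its interior, the first being $a^-$ and the last $a^+$. Its *shadow* is the open interval

$$\Big(\frac{s+a^-}{2},\ \frac{a^++e}{2}\Big).$$

If there is no such target, the shadow is empty. Enlarging an interval can only enlarge its shadow. The shadow of a placement is that of the interval it occupies.

The compact program has a variable $x_{jS}$ for each $S\in H_j$ of finite cost, and the same objective as before. Its constraints are (1), (2) with right side $\Lambda=9$, and

$$x_i(W)+\sum_{(j,S):\,W\subseteq\text{ shadow of }(j,S)}x_{jS}\le1.\tag{7}$$

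We impose (2) at all candidate times, which implies it at all times. We impose (7) for the intervals $W$ with both ends in $H_i$. Shrinking $W$ to its extreme candidates shows that (7) then holds for every interval with $x_i(W)>0$. The program has polynomial size.

*Lemma 9:* The value of the compact program is at most $\mathrm{OPT}_1$.

*Proof:* Take a single-machine schedule of finite cost, with starts $S_j$ and ends $C_j$. Let $\Delta_j$ be the distance from $\{S_j,C_j\}$ to $A$.

If $\Delta_j<10n$, leave job $j$ fixed. Otherwise let $h_j$ be the largest power of two not exceeding $\Delta_j/(10n)$, so that $\Delta_j<20nh_j$. Choose the new start uniformly among the first $n$ multiples of $h_j$ met in going from $S_j$ toward $a_j$.

In either case the job moves by at most $\Delta_j/10$. Its new start belongs to $H_j$ and lies between $S_j$ and $a_j$, so its cost does not increase. Let $x_{jS}$ be the probability that the new start is $S$. Then (1) holds, and it remains to verify (2) and (7).

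For (2), fix a time $t$ at distance $\delta$ from $A$, and let $I=[t-\delta/9,t+\delta/9]$. An endpoint at distance $d$ from $t$ moves by at most $(\delta+d)/10$, so it can reach $t$ only if $d\le\delta/9$. Hence a job can occupy $t$ after the move only if its original placement meets $I$.

At most two original placements meet $I$ without being contained in it, and at most one fixed job occupies $t$. Every remaining job lies in $I$ and has $\Delta_j\ge8\delta/9$. It occupies $t$ with probability at most

$$\frac{1+p_j/h_j}{n}\le\frac1n+\frac{20p_j}{\Delta_j}.$$

These jobs have total length at most $2\delta/9$, so their probabilities sum to at most $1+5$. The left side of (2) is thus at most $2+1+6=9$.

For (7), observe that a job has the same interior targets before and after the move. If job $j$ has any, its new shadow lies between

$$a^--0.55\,(a^--S_j)\quad\text{and}\quad a^++0.55\,(C_j-a^+).$$

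The new shadows thus lie inside the original placements and are pairwise disjoint.

Every job $i$, including $j$, has $S_i\le S_j$ or $S_i\ge C_j$. Its new start is accordingly at most $a^--0.9(a^--S_j)$ or at least $a^++0.9(C_j-a^+)$. So no new start lies in a new shadow. Hence (7) holds for every outcome, and therefore in expectation. ■

### B. Rounding

*Theorem 10:* For unimodal costs with given targets, a deterministic algorithm running in time polynomial in the binary input length either correctly reports $\mathrm{OPT}_1=+\infty$ or returns a schedule on 757 unit-speed machines whose cost is finite and at most $\mathrm{OPT}_1$.

*Proof:* Solve the compact program. If it is infeasible, Lemma 9 justifies the report. Otherwise apply Section III with $\Lambda=9$ and $\mu=53$, making one change.

Each cell $[t_k,t_{k+1}]$ with a nonempty shadow receives two more stations,

$$\lfloor (t_k+a^-)/2\rfloor\quad\text{and}\quad\lceil (a^++t_{k+1})/2\rceil ,$$

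where $a^-$ and $a^+$ are its first and last interior targets. Each has the cell as its room. Rule 2 now chooses the cheapest of the at most four stations of the cell. At most four rooms overlap, so the base schedule has depth at most $90+4\cdot159=726$.

Let $W$ be a level set of $f_j$ with $g=1-x_j(W)<0.05$. As in Lemma 6, job $j$ can miss $W$ only if it falls under rule 2 and $W$ contains no station of its cell. Then $W$ lies in the interior of the cell. Since $W$ contains the target $a_j$, the two additional stations exist and $W$ lies strictly between them.

Thus $W$ is contained in the shadow of the cell, and hence in the shadow of a selected placement. By Lemma 3(b) and (7), this has probability at most $2g$.

Now draw 31 partial schedules from Lemma 7. The proof of Theorem 8 applies with $\phi(g)=(1-(1-g)/10)^{31}$, because $\phi(0.05)=0.905^{31}<0.05$. The total depth is at most $726+31=757$. There are at most $2n$ cuts and all lists have polynomial length, so the running time is polynomial. ■

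*Corollary 11:* With integer processing times and dates, Theorem 10 applies to the following objectives, under release dates and deadlines:

- $\sum w_jC_j$ with weights of either sign, and hence weighted flow time;
- weighted tardiness, and the weighted number of tardy jobs;
- weighted earliness–tardiness with arbitrary due dates and nonnegative weights.

*Proof:* Each cost is unimodal with an evident target, and we may take $T=\max_j\bar d_j$. Integer starts entail no loss. For nondecreasing costs, shift all jobs to the left. In the other cases, timing a fixed sequence is a problem with difference constraints and convex piecewise-linear costs with integer breakpoints, which has an integer optimum. ■

## VI. Two Windows per Job

Suppose now that a job must run within one of at most two time windows. This corresponds to a cost whose level sets are unions of two intervals. Chuzhoy and Naor [5] rule out a constant number of machines when each job has a long list of permitted intervals, and Im *et al.* [8] extend this to faster machines. We show that two windows already suffice. The nesting of levels follows the approach of [5].

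We use the hardness of Label Cover [1], [13]. An instance is a loopless graph $(V,E)$ with a binary relation on a label set $\Sigma$ for each edge. For every $\epsilon>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling of $V$ satisfies all edges, or every labeling satisfies at most an $\epsilon$ fraction of them.

*Theorem 12:* Fix positive integers $M$ and $s$. For jobs with at most two windows each and polynomially bounded integer data, it is NP-hard to distinguish instances that are feasible on one unit-speed machine from instances that are infeasible on $M$ machines of speed $s$.

*Proof:* Take $\epsilon<1/M^2$. In the second case of Label Cover the following holds:

(∗) If every vertex receives a nonempty list of at most $M$ labels, then some edge is satisfied by no pair from the lists of its ends.

Indeed, otherwise a random choice from each list would satisfy at least a $1/M^2$ fraction of the edges in expectation.

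*Construction.* Jobs have levels $k=1,\ldots,M+1$. A level-$k$ job has length $P_k$ and carries a tuple $(v_k,\ldots,v_M)$ of vertices, which is empty when $k=M+1$. Each of its windows is a run of consecutive *slots* of length $P_k$, one for each way of assigning labels to the coordinates $k,\ldots,M$. Each slot is divided into $2s$ equal *sites*, which inherit the level and tuple of the job. Windows of the same level are pairwise disjoint.

Level 1 has one job, with one window, for every tuple in $V^M$. Every window of level $k+1$ will lie inside a site of level $k$. A level-$k$ site therefore lies in exactly one slot of each level $1,\ldots,k$. For $k\le M$, its *list* is the set of labels that these $k$ slots assign to coordinate $k$.

Two level-$k$ sites *clash* if their tuples are $(u,\mathbf w)$ and $(v,\mathbf w)$, where $uv\in E$, and no pair from their lists satisfies that edge. For each clashing pair, create a level-$(k+1)$ job with tuple $\mathbf w$ and one window inside each of the two sites. In this way, the tuple of any slot containing a site ends with the tuple of that site.

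The number $N_k$ of level-$k$ sites satisfies $N_1=2s|V|^M|\Sigma|^M$ and $N_{k+1}\le4s|\Sigma|^MN_k^2$. The lengths $P_{M+1}=2s$ and $P_k=2s(N_k+1)|\Sigma|^MP_{k+1}$ leave space for all windows. For fixed $M$ and $s$, all these numbers are polynomially bounded.

*First case.* Let $\varphi$ satisfy all edges. Schedule the levels in increasing order. Put each job in a window that meets no job of lower level, in the slot that labels its tuple according to $\varphi$.

Such a window exists. If a level-$k$ site with tuple $(v,\mathbf w)$ meets a scheduled job of level at most $k$, that job fills a slot containing the site. The list of the site then contains $\varphi(v)$. This cannot hold for both sites of a clashing pair. We obtain a single-machine schedule.

*Second case.* Consider any schedule at speed $s$. A job runs for the length of two of its sites, so it runs throughout at least one site in one of its windows. We show by induction on $k$ that, for every tuple $(v_k,\ldots,v_M)$, some level-$k$ site with that tuple has one job of each level $1,\ldots,k$ running throughout it.

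The level-1 jobs establish this for $k=1$. For the step from $k\le M$ to $k+1$, fix $\mathbf w$. For each $v\in V$ choose such a site with tuple $(v,\mathbf w)$, and give $v$ the list of that site. By (∗), two of the chosen sites clash. The job created for them runs inside one of the two, throughout a level-$(k+1)$ site with tuple $\mathbf w$. This completes the induction.

At $k=M+1$ there are $M+1$ jobs running at once, so $M$ machines do not suffice. ■

## VII. Discussion and Future Research

For dual constrained sequencing, including the negative-weight and earliness–tardiness versions raised in [11], a fixed amount of parallel capacity lets a polynomial-time algorithm meet every window at no more than the optimal single-machine cost. The rounding also gives a lower bound a quality guarantee in a setting where no finite approximation ratio is available: LB is attained by an actual schedule on a bounded number of machines. By Theorem 12, the algorithmic guarantee does not extend to two windows per job unless P = NP.

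We have not determined the least sufficient number of machines. It is at least two unless P = NP, and our constants have not been optimized. Two is a natural candidate, since the rounding of Lenstra *et al.* [10] overloads each machine of an assignment problem by only one job.

Our proof also compares only with a single-machine optimum. It does not settle whether $O(m)$ unit-speed machines can match $\mathrm{OPT}_m$ in polynomial time for all unimodal costs, because constraint (3) relies on one job blocking the entire capacity.
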